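# Learning the Optimal Latency–Backlog Tradeoff of Green Task Offloading at a Backlog-Independent Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—An IoT device that offloads tasks to fog nodes must learn their speeds while respecting their energy budgets. The LAGO algorithm of Gao, Huang and Shao does so with energy backlog $O(V)$ and time-average regret $O(1/V+\sqrt{\log T/T})$. We replace the term $1/V$ by the optimal value for the instance at hand. Let $\Gamma(V)$ be the smallest long-run sum of regret and weighted frequency of backlogs above $V$, over all causal policies that know every distribution. We prove that one online algorithm, which knows no distribution and receives bandit feedback, attains $\Gamma(V)+O(\sqrt{\log T/T})$ when the backlog level is raised by an additive constant. The coefficient of $\Gamma(V)$ is one. The other constants do not depend on $V$ and are polynomial in the number of nodes. No smoothness, nondegeneracy or finite-support condition is needed. The result is information-theoretic: the algorithm is not computationally efficient.**

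## I. Introduction

Offloading shortens the latency of IoT tasks, but it spends energy at the device and at the fog nodes. Gao, Huang and Shao [1] studied this problem with unknown processing and transmission rates and a long-term energy budget at each node. Their algorithm LAGO records overspending in virtual queues. It keeps the average backlog at $O(V)$ and has regret $O(1/V+\sqrt{\log T/T})$; see also [2]. The term $1/V$ describes the worst instance, and most instances admit far better control. We ask whether a learner can match the best control for its own instance while keeping a learning term of the same order.

Three difficulties arise. The *first* is that the best controller solves a dynamic program over the backlogs of all nodes, whose size and diameter grow with $V$. The *second* is that tasks and channels may have continuous distributions. The value function is then an unknown Lipschitz function of many variables, and uniform estimation over such functions is much slower than $T^{-1/2}$. The *third* is that latency feedback covers only the chosen nodes, so the dynamic program changes as learning proceeds.

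Earlier work falls mainly into two lines. One combines online learning with virtual queues [1]–[5]. It achieves square-root cumulative regret with bounded or zero cumulative violation [4], [5], but with backlog bounds of order $\sqrt T$. Recent work removes Slater's condition in a related convex model [6]. The other line reduces the backlog when costs are known. Following the lower bound of Berry and Gallager [7], Neely [8] obtained excess cost $\gamma$ with backlog $O(\gamma^{-1/2}\log(1/\gamma))$ in smooth systems and $O(\log(1/\gamma))$ in piecewise linear ones. Related tradeoffs appear in [9]–[12]. These are long-run order bounds under structural conditions. General reinforcement learning does compete with the best dynamic policy, but its bounds grow with the diameter and number of states [13], or with the planning horizon and the support of the exogenous input [14].

Our contributions are the following.

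- **Problem Formulation:** In the model of [1], we compare the learner with the best fully informed causal policy at a given backlog level.
- **Algorithm Design:** We construct *PIGO* (Posterior-Imitation Green Offloading). Its main tool is an imitation lemma: after $m$ training samples, a learner can track an informed controller with $e^M$ internal states using only $O(M/m)$ corrections per slot.
- **Theoretical Analysis:** PIGO has average backlog $O(V)$. On every instance it attains the optimal tradeoff, up to an additive constant in the backlog level and a learning term $O(\sqrt{\log T/T})$ that is uniform in $V$. We know of no earlier guarantee of this kind.

Several ingredients are borrowed. Bayesian information arguments and their conversion to worst-case bounds follow [15], [16]. Conditioning on a random number of samples is the idea behind pinning lemmas [17], [18]. Resampling only when necessary is related to the shrinking dartboard [19]. Replanning when a count doubles comes from [13], and max-weight control from Lyapunov optimization [20].

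Sections II and III give the model and the benchmark. Section IV describes PIGO, and Section V states its guarantees. Proofs are in the appendices.

## II. System Model

### A. Basic Model

There is a user node $0$ and fog nodes $1,\dots,N$. Put $d=N+1$. At the start of slot $t$ the user observes a state $S(t)$, consisting of:

- at most $a_{\max}$ tasks, with sizes $L_i\le l_{\max}$ and computation demands $W_i\le w_{\max}$;
- the accessible nodes, which always include node $0$;
- unit transmission energies $\eta_n\le\eta_{\max}$ and unit processing energies $\kappa_n\le\kappa_{\max}$.

As in the analysis of [1], the states are i.i.d. Their law $P$ is unknown and otherwise arbitrary.

A decision $I=(I_i)_i$ assigns each task to an accessible node. A task sent to node $n$ receives a CPU frequency $F\ge f_{\min}$ and, if $n>0$, a transmission rate $R\ge r_{\min}$. These have node-dependent laws, are independent across tasks and of the states, and are revealed afterwards. The means $\phi_n=\mathbb E[1/F]$ and $\rho_n=\mathbb E[1/R]$ are unknown. We collect the numbers $f_{\min}\phi_n$ and $r_{\min}\rho_n$ in a vector $\theta\in[0,1]^{2N+1}$.

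### B. Optimization Objectives

**Task Latency:** As in [1, eq. (12)], the expected latency of a decision is
$$f_\theta(s,I)=\sum_i\big(\phi_{I_i}W_i+\rho_{I_i}L_i\mathbb 1\{I_i>0\}\big).$$
Choose the time unit so that $a_{\max}(w_{\max}/f_{\min}+l_{\max}/r_{\min})=1$. Then $0\le f_\theta\le1$.

**Energy Consumption:** Assigning task $i$ to node $n$ costs that node $\kappa_nW_i$. If $n>0$, it also costs the user $\eta_nL_i$. Let $E_n(t)$ be the total at node $n$ and $b_n$ its budget, in a unit for which both lie in $[0,1]$. The constraints are
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[E_n(t)]\le b_n\quad\text{for all }n.\tag{1}$$
The virtual queues of [1] start at zero and obey $Q_n(t+1)=[Q_n(t)-b_n]^++E_n(t)$.

Write $z(s,I)\in[-1,1]^d$ for the energy vector minus $b$. With $q(t)=[Q(t)-b]^+$,
$$q(t+1)=[q(t)+z(S(t),I(t))]^+,\qquad q_n(t)\le Q_n(t)\le q_n(t)+1.\tag{2}$$
Thus $q_n(t)$ is the largest overspending of node $n$ over any window ending just before slot $t$. Unmarked norms are Euclidean.

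## III. Problem Formulation

A *static rule* chooses a possibly random decision from the current state alone. Call $P$ *feasible* if some static rule has $\mathbb Ez\le0$. Let $D^*$ be the least expected latency of such a rule. The minimum is attained because the achievable mean vectors form a compact convex set. The regret analyzed in [1] is
$$R(T)=\frac1T\sum_{t<T}\mathbb E f_\theta(S(t),I(t))-D^*.$$

As in [1, Theorem 1], we assume that $b$ is interior to the feasibility region. Let $\epsilon\in(0,1]$ be the largest slack for which some static rule has $\mathbb Ez\le-\epsilon\mathbf 1$. By the minimax theorem,
$$\epsilon=\min_{p\ge0,\ \|p\|_1=1}\mathbb E\max_I\{-p\cdot z(S,I)\}.\tag{3}$$

For a level $V\ge1$, define the *outage ratio*
$$O_V(T)=\frac1T\sum_{t<T}\Pr\{\max_nQ_n(t)>V\}.$$
Fix any outage weight $\beta\ge3$. Our benchmark is
$$\Gamma(V)=\inf_\pi\ \liminf_{T\to\infty}\big\{R^\pi(T)+\beta O^\pi_V(T)\big\}.\tag{4}$$
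The infimum covers all causal policies, including randomized, history-dependent ones that know $P$ and $\theta$. The function $\Gamma$ is nonincreasing.

Throughout, $C$ denotes a constant bounded by a polynomial in $N,a_{\max},\beta$ and $1/\epsilon$. It may change between occurrences. It never depends on $V$, $T$ or any other feature of the instance.

## IV. Algorithm Design

PIGO separates planning from repair. A planner keeps a *plan* $y\in\mathbb R_+^d$, an idealized backlog that it may alter at a price. A max-weight rule intervenes when the true backlog is too far above the plan.

**Algorithm 1** Posterior-Imitation Green Offloading (PIGO)

Process slot $0$ locally. For $\tau=1,2,4,\dots$, run the *epoch* of slots $\tau,\dots,2\tau-1$ as follows.

1. Evaluate (3) under the empirical law of $S(0),\dots,S(\tau-1)$, obtaining $\hat\epsilon$. Set $\sigma=\min\{1,\max\{2\hat\epsilon/3,1/\tau\}\}$.
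2. Start a new planner with price $\Lambda=2(1+\beta)/\sigma$ and plan $y=0$.
3. In each slot, compute $u=[q(t)-y]^+$.
   - *Repair slot:* If $\|u\|>d/\sigma$, choose $I$ to minimize $u\cdot z(S(t),I)$. The planner sees nothing from this slot.
   - *Planner round:* Otherwise pass $S(t)$ to the planner, execute its decision, return the latency feedback, and adopt its new plan.

Call an epoch *good* if $\epsilon/3\le\sigma\le\epsilon$. All bounds on the planner below refer to good epochs.

### A. Learning by Posterior Imitation

The planner numbers its own rounds from zero. For $m$ a power of two, rounds $m,\dots,2m-1$ form a *phase*, and the preceding $m$ states are its training sample. For $m\ge4$, set
$$H=\lceil m/\log m\rceil,\quad U=\min\{\max\{V,2\Lambda d\},\sqrt H\},\quad K=\lceil4\Lambda\sqrt{dH}\rceil.$$
Until the first phase with $\sqrt H\ge2\Lambda d$, the planner processes everything locally and keeps $y=0$. There are at most $C$ such initial rounds.

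Later plans lie in the grid $\mathcal G=[0,K]^d\cap m^{-1}\mathbb Z^d$. A round with plan $y$, state $s$, decision $I$ and new plan $y'$ has *jump*, *cost* and *load*
$$\begin{aligned}
J&=\|[y+z(s,I)]^+-y'\|,\\
c_\theta(y,s,I,y')&=f_\theta(s,I)+\Lambda J+\beta\mathbb 1\{\|y'\|_\infty>U\},\\
\Xi&=(1+J)(1+J+\|y'\|).
\end{aligned}\tag{5}$$
Let $g(\theta,P)$ be the optimal long-run average cost of this planning problem when $\theta$ and $P$ are known.

**Lemma 1:** Each phase has a randomized planner strategy, not depending on $(\theta,P)$, with the following guarantee. For every $\theta$, every feasible $P$ and every initial plan in $[0,K]^d$,
$$\mathbb E\max_{0\le j\le m}\sum_{k<j}\big(c_k-g(\theta,P)\big)\le C\sqrt{m\log m},\qquad
\mathbb E\sum_{k<m}\Xi_k\le CUm,\tag{6}$$
where $c_k$ and $\Xi_k$ are the cost and load of the phase's $k$th round.

PIGO uses this strategy, which is constructed in Appendix C. Given a prior over instances, the planner tracks the posterior law of an informed controller's internal state and imitates its transitions. The minimax theorem then removes the prior.

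### B. Control with the Lyapunov Method

Consider a good epoch, and let $u'$ be the next value of $u$. In a planner round, (2) gives
$$\|u'\|\le\|u\|+J.\tag{7}$$
In a repair slot, $u'\le[u+z]^+$. Comparison with a static rule of slack $\epsilon$ gives $\mathbb E_t\|u'\|^2\le\|u\|^2-2\epsilon\|u\|+d$, where $\mathbb E_t$ conditions on the past. Since $\|u\|>d/\sigma$,
$$\mathbb E_t\|u'\|^2\le\|u\|^2-\sigma\|u\|,\qquad \mathbb E_t\|u'\|\le\|u\|-\sigma/2.\tag{8}$$
A unit jump therefore causes at most $2/\sigma$ repair slots on average. Each costs at most $1+\beta$, which explains the price $\Lambda$.

## V. Theoretical Analysis

### A. Energy Consumption Bound

The following theorem is proved in Appendix A.

**Theorem 1:** For all $V\ge1$ and $T\ge1$, PIGO satisfies
$$\frac1T\sum_{t<T}\sum_n\mathbb E Q_n(t)\le CV,\qquad \mathbb E\|Q(T)\|^2\le CT.$$

*Remark 1:* The queues are strongly stable, with the same order in $V$ as in [1, Theorem 1]. By (2), the expected average energy of node $n$ is at most $b_n+C/\sqrt T$ for every $V$. In particular, (1) holds.

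### B. Regret Bound

Our main result is proved in Appendix B.

**Theorem 2:** Let $V^+=V+18\beta(N+1)/\epsilon$. For all $V\ge1$ and $T\ge2$, PIGO satisfies
$$\boxed{R(T)+\beta\,O_{V^+}(T)\le\Gamma(V)+C\sqrt{\frac{\log T}{T}}.}\tag{9}$$

*Remark 2:* Dropping the outage term gives the form of [1, Theorem 2], with $\Gamma(V)$ in place of $B/V$. By (4), no policy does better than $\Gamma(V)$ at level $V$. Hence the backlog level that PIGO needs for a given long-run loss exceeds the informed optimum by at most an additive constant.

The learning term is optimal in $T$ up to $\sqrt{\log T}$. With one task per slot and no energy use, $\Gamma(V)=0$ and the model contains ordinary stochastic bandits. Their minimax average regret is $\Omega(\sqrt{N/T})$ for $T\ge N$ [21].

The next proposition shows the size of the gain over $1/V$. Parts (b) and (c) use the classical buffer-partitioning argument of [7], [8]. The proof is in Appendix D.

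**Proposition 1:** Fix $\theta$ and $P$.

(a) For every interior budget, $0\le\Gamma(V)\le C/V$.

(b) For almost every interior budget, $\Gamma(V)=O(\log^2V/V^2)$.

(c) If $P$ has finite support, then $\Gamma(V)\le e^{-\Omega(V)}$ for almost every interior budget.

The constants in (b) and (c) depend on the instance.

*Remark 3:* Theorem 2 attains the true value of $\Gamma(V)$, whether or not these estimates are tight. It has three limitations. The planner is a minimax strategy of a very large game, whereas LAGO is fast. The learning constant depends on $\epsilon$, unlike that of [1], and we have not optimized its dependence on $N$. Finally, the sharp comparison concerns the outage ratio; for the mean backlog we prove only the order $O(V)$.

## VI. Conclusion

The worst-case control term in the regret bound of LAGO can be replaced by the optimal tradeoff of each instance. The learning term keeps its order in $T$, uniformly over backlog levels. It remains open whether a polynomial-time algorithm achieves (9), and whether the factor $\sqrt{\log T}$ is needed.

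## Appendix A: Proof of Theorem 1

**Bad epochs are rare.** The function $p\mapsto\max_I\{-p\cdot z(s,I)\}$ is $1$-Lipschitz in $\ell_1$ and takes values in $[-1,1]$ on the simplex. Hoeffding's inequality on an $\epsilon/8$-net gives
$$\Pr\{|\hat\epsilon-\epsilon|>\epsilon/2\}\le2(17/\epsilon)^de^{-\tau\epsilon^2/32}.$$
Outside this event, the epoch is good if $\tau\ge1/\epsilon$. Therefore, for all $\tau$,
$$\Pr\{\text{epoch }\tau\text{ is bad}\}\le C/\tau^2.\tag{10}$$

Now condition on the history before a good epoch. The type of each slot is decided before its state is seen. We may thus generate planner rounds and repair slots from two independent i.i.d. streams, continued beyond the epoch if necessary. Lemma 1 applies to the planner's stream.

**Backlog at a fixed time.** All plans and jumps in the epoch have size at most $C\sqrt\tau$. Hence $\|u\|\le C\sqrt\tau$ just after any planner round. During repair, $\|u\|$ has nonpositive drift and increments at most $\sqrt d$ in absolute value. Let $\mathcal M$ be the sum of its centered increments over repair slots. Looking back to the last planner round, or to the start of the epoch, gives
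$$\max_{\tau\le t\le2\tau}\|q(t)\|\le\|q(\tau)\|+C\sqrt\tau+2\max_t|\mathcal M_t|.$$
Doob's inequality gives $\mathbb E\max_t\mathcal M_t^2\le C\tau$. In a bad epoch, $\|q\|$ grows by at most $\sqrt d\,\tau$. By (10) and Minkowski's inequality, summing over epochs gives $\mathbb E\|q(T)\|^2\le CT$.

**Average backlog.** Divide a good epoch into stretches, each consisting of zero or more repair slots followed by one planner round. The plan $y$ is constant during a stretch. If the stretch starts at $u$, then (8) bounds its expected sum of $\|q(t)\|$ by
$$\|y\|\Big(1+\frac{2\|u\|}\sigma\Big)+\frac{\|u\|^2+d}{\sigma}.$$
For the first stretch this is at most $C(1+\|q(\tau)\|^2)$. For the stretch after round $k$, it is at most $C\Xi_k$, because $\|u\|\le d/\sigma+J_k$.

Lemma 1 and $U\le CV$ bound the total by $C(V\tau+\|q(\tau)\|^2)$. A bad epoch contributes at most $C\tau^2$ and has probability at most $C/\tau^2$. Summing over epochs and using (2) proves the theorem. ∎

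## Appendix B: Proof of Theorem 2

### A. Properties of the Planning Problem

For $v:\mathcal G\to\mathbb R$ and $y\in\mathbb R_+^d$, define
$$\mathcal T_sv(y)=\min_{I,\ y'\in\mathcal G}\{c_\theta(y,s,I,y')+v(y')\}.$$
This is $\Lambda$-Lipschitz in $y$. For fixed $y$, its oscillation over $s$ is at most $\Lambda'=1+2\Lambda\sqrt d$.

Apply Brouwer's theorem to $v\mapsto\mathbb E\mathcal T_Sv-\mathbb E\mathcal T_Sv(0)$ on the $\Lambda$-Lipschitz functions vanishing at zero. It gives a solution of
$$g+v(y)=\mathbb E\mathcal T_Sv(y).\tag{11}$$
Telescoping shows that $g=g(\theta,P)$. We use (11) to extend $v$ to a $\Lambda$-Lipschitz function on $\mathbb R_+^d$.

For any $v':\mathcal G\to\mathbb R$, evaluation at a maximizer and a minimizer of $v'-v$ gives
$$\min_{\mathcal G}(\mathbb E\mathcal T_Sv'-v')\le g\le\max_{\mathcal G}(\mathbb E\mathcal T_Sv'-v').\tag{12}$$
In particular, $g$ is nondecreasing in $\theta$.

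Put $\psi(y)=[\|y\|_\infty-U-2]^+$ and $A=\Lambda\sqrt d\,(U+2)$.

**Lemma 2:** If $P$ is feasible, the following hold.

(a) $g\le D^*+\Lambda d/(2U)+\Lambda\sqrt d/m\le3/2$.

(b) We can normalize $v$ so that $v\ge\psi$ on $\mathcal G$ and $v(y^\circ)=0$ for some $y^\circ\in\mathcal G\cap[0,U+2]^d$. Then $v\le A$ on $[0,U+2]^d$.

(c) $g\le D^*+\Gamma(U)+C/\sqrt H$.

*Proof:* (a) Start at zero and use an optimal static rule. Project $x=[y+z]^+$ onto the ball of radius $U$, and round down to obtain $y'$. No penalty $\beta$ is incurred. With $\Psi(y)=\Lambda\|y\|^2/(2U)$,
$$\Lambda J+\Psi(y')\le\Psi(x)+\Lambda\sqrt d/m,\qquad \mathbb E\Psi(x)\le\Psi(y)+\Lambda d/(2U).$$
Telescoping gives the first inequality. The second follows from $D^*\le1$, $U\ge2\Lambda d$ and $m\ge H\ge4\Lambda^2d^2$.

(b) Let $y^\circ$ minimize $v-\psi$ on $\mathcal G$, and normalize this minimum to zero. Suppose that $\psi(y^\circ)>0$, and consider any move from $y^\circ$.

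If $\|y'\|_\infty>U$, then $c_\theta+v(y')\ge\beta+\psi(y^\circ)-1$. Otherwise $J\ge\psi(y^\circ)+1$, so $c_\theta+v(y')\ge\psi(y^\circ)+\Lambda$. In both cases $c_\theta+v(y')\ge v(y^\circ)+2$. This contradicts (11) and (a). Hence $\psi(y^\circ)=0$, and the upper bound follows from the Lipschitz property.

(c) Choose $\varphi:\mathbb R\to\mathbb R$ whose derivative is one up to $A$, falls linearly to zero at $A+\sqrt H$, and vanishes thereafter. Define $\bar v(q)=\varphi(v(q))$ on $[0,K]^d$, and $\bar v=\max\varphi$ elsewhere. This function is bounded.

By (b) and the Lipschitz property, $v\ge\psi-1$ on $[0,K]^d$. Since $K-U-5\ge A+\sqrt H$, we have $\bar v(q)=\max\varphi$ whenever $\|q\|_\infty\ge K-2$.

For any causal policy, put
$$\ell_t=f_\theta(S(t),I(t))+\beta\mathbb 1\{\|q(t+1)\|_\infty>U\}.$$
We claim that
$$\mathbb E_t[\ell_t-g+\bar v(q(t+1))-\bar v(q(t))]\ge-C/\sqrt H.\tag{13}$$
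If $\|q(t)\|_\infty>K-1$, the two values of $\bar v$ agree and $\ell_t\ge\beta\ge g$.

Otherwise, use the policy's decision in (11), with $y'$ equal to $q(t+1)$ rounded down. Writing $\delta v=v(q(t+1))-v(q(t))$, we get
$$\mathbb E_t[\ell_t-g+\delta v]\ge-2\Lambda\sqrt d/m.$$
Let $\alpha=\varphi'(v(q(t)))\in[0,1]$. Since $|\delta v|\le\Lambda\sqrt d$, the left side of (13) is at least
$$\alpha\,\mathbb E_t[\ell_t-g+\delta v]+(1-\alpha)\mathbb E_t[\ell_t-g]-\frac{\Lambda^2d}{2\sqrt H}.$$
If $\alpha<1$, then $\|q(t)\|_\infty>U+2$, so $\ell_t\ge\beta\ge g$. This proves (13). Average over $t$, use $q\le Q$, and take the infimum over policies. ∎

We also need $\Gamma\ge0$. Strong duality gives $\lambda\ge0$ with $\mathbb E\min_I\{f_\theta+\lambda\cdot z\}=D^*$. The slack implies $\|\lambda\|_1\le1/\epsilon\le\Lambda$. Taking $v'(y)=\lambda\cdot y$ in (12) yields $g\ge D^*$. For large $m$ we have $U\ge V$, so letting $m\to\infty$ in Lemma 2(c) gives $\Gamma(V)\ge0$.

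In every phase, either $U\ge V$ or $U=\sqrt H$. Use part (c) in the first case and part (a) in the second to obtain
$$g\le D^*+\Gamma(V)+C/\sqrt H.\tag{14}$$

### B. Upper Bound of Regret

Condition on the history before a good epoch, and fix $1\le j\le\tau$. Summing (6) and (14) over phases bounds the cost of the planner's first $j$ rounds:
$$\mathbb E\sum_{k<j}c_k\le j(D^*+\Gamma(V))+C\sqrt{j\log(2j)}.\tag{15}$$

The epoch's first $j$ slots contain at most $j$ planner rounds. By (7) and (8), the expected number of repair slots among them is at most
$$\frac2\sigma\Big(\|q(\tau)\|+\mathbb E\sum_{k<j}J_k\Big).$$
Each contributes at most $1+\beta$ to latency plus weighted outage. Their expected total is therefore covered by $\Lambda\|q(\tau)\|$ and the jump charges in (15).

In a planner round with $\|y\|_\infty\le V+2\Lambda d$,
$$\max_nQ_n(t)\le V+2\Lambda d+d/\sigma+1\le V^+.$$
Any larger plan was charged $\beta$ in the preceding round. All terms in (5) are nonnegative. Thus the expected latency plus weighted outage of the first $j$ slots is at most
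$$j(D^*+\Gamma(V))+C\sqrt{j\log(2j)}+\Lambda\|q(\tau)\|.$$

Theorem 1 gives $\mathbb E\|q(\tau)\|\le C\sqrt\tau$. By (10), bad epochs contribute at most $C/\tau$ each in expectation. Summing over epochs and dividing by $T$ proves (9). ∎

## Appendix C: Proof of Lemma 1

We first make the problem finite. Round the real entries of each state down finely enough that $f_\theta$ and each coordinate of $z$ change by at most $1/m$. This preserves feasibility. It changes each round cost, and hence $g$, by at most $C/m$, and each load by at most a constant factor. Replace every normalized latency observation by a coin toss with that mean. The feedback law then depends only on $\theta$.

We may also start the phase at plan zero. Another initial plan adds at most $C\sqrt H$ to the first cost and $CH$ to the first load.

### A. The Informed Controller

For given $(\theta,P)$, the *informed controller* starts at $y_0=y^\circ$ and always chooses a minimizer in $\mathcal T_sv$, with a fixed tie-breaking rule. The next lemma attaches to it a single number that certifies its cost.

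**Lemma 3:** There are $x_k\in m^{-1}\mathbb Z$, determined by $(\theta,P)$ and the states before round $k$, such that $|x_k|\le C\sqrt H$ and
$$\sum_{k<H}\mathbb E[c_k+x_{k+1}-x_k-g]^+\le C\sqrt H,\qquad\sum_{k<H}\mathbb E\Xi_k\le CUH.$$

*Proof:* Write $v_k=v(y_k)\in[0,C\sqrt H]$. By (11),
$$c_k+v_{k+1}=v_k+g+\xi_k,\tag{16}$$
where the $\xi_k$ are martingale differences bounded by $\Lambda'$.

Let $B_0=0$. Set $B_{k+1}=B_k+\xi_k$ if this has absolute value at most $\sqrt H$, and put $o_k=0$. Otherwise set $B_{k+1}=0$ and $o_k=|B_k+\xi_k|$. Telescoping $\mathbb EB_k^2$ gives $\sum_{k<H}\mathbb Eo_k^2\le H\Lambda'^2$. Every nonzero $o_k$ exceeds $\sqrt H$, so $\sum_{k<H}\mathbb Eo_k\le\Lambda'^2\sqrt H$.

Let $x_k$ be $v_k-B_k$ rounded down. Then $c_k+x_{k+1}-x_k-g\le o_k+1/m$, which proves the first bound.

For the second, put $a_k=c_k+v_{k+1}$ and $\Theta_k=a_k^2-v_{k+1}^2=c_k(c_k+2v_{k+1})$. By (16), $v_0=0$ and $g\le3/2$,
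$$\sum_{k\le H}\mathbb E\Theta_k\le\sum_{k\le H}(3\mathbb Ev_k+C).\tag{17}$$
If $v_k>A$, then $\|y_k\|_\infty>U+2$. The controller must pay $\beta$ or jump at least one unit, so $c_k\ge3$ and $\Theta_k\ge6a_k-9$. Since always $\Theta_k\ge0$,
$$\mathbb E\Theta_k\ge6\mathbb Ev_k-6A-9.$$
Together with (17), this gives $\sum_{k\le H}\mathbb E(v_k+\Theta_k)\le CUH$.

Finally, Lemma 2(b) gives $\Xi_k\le C(\Theta_k+v_{k+1}+U+Uc_k)$, and (16) gives $\sum_{k<H}\mathbb Ec_k\le gH$. ∎

### B. The Imitation Lemma

Let $\omega=(\theta,P)$ have a finitely supported prior. Given $\omega$, let the training states $X=(X_1,\dots,X_m)$ and the new states $S_0,S_1,\dots$ be i.i.d. with law $P$.

Let $Z$ be a message such that the new states are independent of $(X,Z)$ given $\omega$. The message may depend on $X$. A reference controller has internal state $Y_k$, a function of $(\omega,Z,S_{<k})$, and decision $I_k$, a function of $(\omega,Z,S_{\le k})$. Suppose that each pair $(Z,Y_k)$ takes at most $e^M$ values.

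**Lemma 4:** There is a procedure that sees only $X,Z$ and the new states, and has the following properties. It starts at some $\hat Y_0$ and, after seeing $S_k$, outputs $(\tilde Y_k,\hat I_k,\hat Y_{k+1})$.

(i) For every nonnegative function $\chi$,
$$\mathbb E\chi(Z,S_k,\tilde Y_k,\hat I_k,\hat Y_{k+1})\le2\,\mathbb E\chi(Z,S_k,Y_k,I_k,Y_{k+1}).$$

(ii) The expected number of *corrections*, that is, rounds $k<H$ with $\tilde Y_k\ne\hat Y_k$, is at most $288HM/m$.

*Proof:* Draw $j_0$ uniformly from $\{0,\dots,m-1\}$, independently of everything else. Define
$$\mathcal H_k=(j_0,X_{\le j_0},Z,S_{<k}),\quad \nu_k=\operatorname{law}(Y_k\mid\mathcal H_k),\quad\nu_k'=\operatorname{law}(Y_k\mid\mathcal H_{k+1}).$$
Write $\mathsf h(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. Recall that $\sqrt{\mathsf h}$ is a metric and that $\mathsf h\le\mathrm{KL}$.

*Step 1: One new state changes the posterior little.* We show that
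$$\mathbb E\,\mathsf h(\nu_k,\nu_k')\le16M/m.\tag{18}$$
Fix $k$, let $\mathcal X_j=(S_{<k},X_{\le j})$, and let $G$ be either $Z$ or $(Z,Y_k)$. Set
$$\begin{aligned}
p_j&=\operatorname{law}(X_{j+1}\mid\mathcal X_j),\\
p_j^G&=\operatorname{law}(X_{j+1}\mid\mathcal X_j,G),\\
\bar p_j^G&=\operatorname{law}(S_k\mid\mathcal X_j,G)=\mathbb E[P\mid\mathcal X_j,G].
\end{aligned}$$
The chain rule for mutual information $\mathsf I$ gives
$$\sum_{j<m}\mathbb E\,\mathrm{KL}(p_j^G\|p_j)=\mathsf I(G;X\mid S_{<k})\le M.$$
Given $(\mathcal X_j,\omega)$, the law of $X_{j+1}$ is $P$. Joint convexity of relative entropy therefore gives
$$\sum_{j<m}\mathbb E\,\mathrm{KL}(p_j^G\|\bar p_j^G)\le\sum_{j<m}\mathsf I(G;X_{j+1}\mid\mathcal X_j,\omega)\le M.$$
By the triangle inequality, $\sum_j\mathbb E\,\mathsf h(p_j,\bar p_j^G)\le4M$. Using both choices of $G$,
$$\sum_{j<m}\mathbb E\,\mathsf h\big(\bar p_j^Z,\bar p_j^{(Z,Y_k)}\big)\le16M.$$
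The left side divided by $m$ equals $\mathbb E\,\mathsf h(\nu_k,\nu_k')$. Indeed, both equal the expected value of $\mathsf h$ between the joint law of $(S_k,Y_k)$ given $\mathcal H_k$ and the product of its marginals. This proves (18).

*Step 2: The procedure.* Draw $\hat Y_0\sim\nu_0$. Let $\hat\nu_k$ be the law of $\hat Y_k$ over the procedure's private randomness, given $\mathcal H_k$. After seeing $S_k$, keep the current state $Y=\hat Y_k$ with probability
$$\min\{1,2\nu_k'(Y)/\hat\nu_k(Y)\}.$$
Otherwise redraw it with probabilities proportional to $[\nu_k'-\hat\nu_k]^+$. Call the result $\tilde Y_k$ and its law $\tilde\nu_k$.

The mass moved is
$$\mu_k=\sum[\hat\nu_k-2\nu_k']^+\le\sum[\nu_k'-\hat\nu_k]^+.$$
Hence no receiving point rises above $\nu_k'$, and $\tilde\nu_k\le2\nu_k'$.

Now draw $(\hat I_k,\hat Y_{k+1})$ from the law of $(I_k,Y_{k+1})$ given $\mathcal H_{k+1}$ and $Y_k=\tilde Y_k$. The inequality $\tilde\nu_k\le2\nu_k'$ proves (i). It also gives $\hat\nu_{k+1}\le2\nu_{k+1}$.

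*Step 3: Counting corrections.* For $x,y\ge0$, let
$$F(x,y)=\max_{|a|\le1}\{a(x-y)-a^2y/2\}.$$
This is $(x-y)^2/(2y)$ when $x\le2y$ and $y>0$, and $x-3y/2$ otherwise. Define
$$\mathcal D(\hat\nu,\nu)=\sum_YF(\hat\nu(Y),\nu(Y))\ge0.$$
As a maximum of linear functions, $F$ is sublinear. Applying the same transition kernel to both laws therefore cannot increase $\mathcal D$. Removing the excess mass decreases $\mathcal D$ by exactly $\mu_k$, and adding it at points below $\nu_k'$ does not increase $\mathcal D$. Thus
$$\mathcal D(\hat\nu_{k+1},\nu_{k+1})\le\mathcal D(\hat\nu_k,\nu_k')-\mu_k.\tag{19}$$

To bound the effect of the observation, let $x=(1+a)y$ with $|a|\le1$ and $y>0$. For $|a'|\le1$,
$$a'(x-y')-\frac{a'^2y'}2=F(x,y)-\frac y2(a'-a)^2-\Big(a'+\frac{a'^2}2\Big)(y'-y).$$
The function $a+a^2/2$ is $2$-Lipschitz on $[-1,1]$. Maximizing over $a'$ gives
$$\begin{aligned}
F(x,y')-F(x,y)+(a+a^2/2)(y'-y)
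&\le\min\{2(y'-y)^2/y,\ 4|y'-y|\}\\
&\le18(\sqrt{y'}-\sqrt y)^2.
\end{aligned}$$
The last step uses the first term if $y'\le4y$ and the second otherwise.

Apply this at each $Y$, with $(x,y,y')=(\hat\nu_k(Y),\nu_k(Y),\nu_k'(Y))$. If $y=0$, all three vanish. The linear terms have conditional mean zero, since $\mathbb E[\nu_k'\mid\mathcal H_k]=\nu_k$. With (18) and (19),
$$\mathbb E\mu_k\le\mathbb E\mathcal D(\hat\nu_k,\nu_k)-\mathbb E\mathcal D(\hat\nu_{k+1},\nu_{k+1})+288M/m.$$
The initial value of $\mathcal D$ is zero, so summing proves (ii). ∎

### C. A Planner for a Given Prior

Fix a finitely supported prior on feasible instances. Let $\hat P$ be the empirical law of the training sample, and put
$$\zeta=\max_{\theta'}|g(\theta',\hat P)-g(\theta',P)|,$$
where $\theta'$ ranges over the grid of mesh $1/m$ in $[0,1]^{2N+1}$.

Apply (12) under $\hat P$, using the solution $v$ for $(\theta',P)$ as the test function. It bounds the difference by $\max_{y\in\mathcal G}|(\mathbb E_{\hat P}-\mathbb E_P)\mathcal T_Sv(y)|$. Given $\omega$, these are fixed functions of $S$ with oscillation at most $\Lambda'$. The logarithm of the number of pairs $(\theta',y)$ is at most $C\log m$. Hoeffding's inequality gives
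$$\mathbb E\zeta\le C\sqrt{\log m/m}\le C/\sqrt H.\tag{20}$$

**Blocks and latency estimates.** Split the phase into blocks. At the start of a block, let $h_n$ count the tasks sent to node $n$ during the phase. For each parameter of that node, subtract $\sqrt{2\log(a_{\max}m)/h_n}$ from its empirical mean, take the positive part, and round down to the grid. Use zero if $h_n=0$. Call the resulting vector $\hat\theta$.

End the block after $H$ rounds, or after a round in which the count of some node $n$ reaches $\max\{1,2h_n\}$. There are at most $C\log m$ blocks.

By Hoeffding's inequality, all the two-sided confidence intervals hold except with probability $C/m^3$. On this event $\hat\theta\le\theta$, so $g(\hat\theta,P)\le g(\theta,P)$. Moreover, the $j$th task sent to a node uses an estimate based on at least $(j-a_{\max})/2$ samples. Summing the confidence radii gives
$$\sum_{k<m}(f_\theta-f_{\hat\theta})(S_k,I_k)\le C\sqrt{m\log m},\tag{21}$$
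and every summand is nonnegative. The exceptional event contributes at most $C$ to the expected cost.

**Play within a block.** Let $r$ be $g(\hat\theta,\hat P)$ rounded up to a multiple of $1/m$. Keeping the plan at zero shows that $0\le r\le2+\Lambda\sqrt d$.

Apply Lemma 4 with fresh private randomness and message $Z=(\hat\theta,r)$. The reference is the informed controller for $(\hat\theta,P)$, with internal state $Y_k=(y_k,x_k)$ from Lemma 3. Execute $\hat I_k$ and adopt the plan contained in $\hat Y_{k+1}$. By (i), the decision is almost surely admissible.

The hypotheses of Lemma 4 hold. A block starts at a stopping time, so its states are fresh given $\omega$. The joint law of $(\omega,X,Z)$ is determined by the prior and the strategy in earlier blocks. Also $M\le C\log m$. For the analysis, continue every block for $H$ rounds, and append unused blocks so that their number is deterministic.

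Let $\mathcal C$ be the number of corrections in a block. Lemma 4(ii) gives $\mathbb E\mathcal C\le C$. Let $\hat\chi_k$ be the value of
$$\chi=[c_{\hat\theta}(y,s,I,y')+x'-x-r]^+$$
on the imitated transition in round $k$. Lemma 3, Lemma 4(i) and (20) give
$$\sum_{k<H}\mathbb E\hat\chi_k\le C\sqrt H+2H\,\mathbb E\zeta\le C\sqrt H.$$

The numbers $x$ telescope between corrections. A correction, or the start of a block, changes $x$ and the plan by at most $C\sqrt H$. Therefore the actual cost of the block's first $j$ rounds, evaluated at $\hat\theta$, is at most
$$jr+\sum_{k<H}\hat\chi_k+C\sqrt H(1+\mathcal C).\tag{22}$$
This holds on every sample path and for every $j\le H$, so the random block length causes no difficulty.

On the confidence event, $r\le g(\theta,P)+\zeta+1/m$. Sum (22) over blocks and use (20) and (21). The prior average of the first quantity in (6) is at most
$$C\sqrt H\log m+m\,\mathbb E\zeta+C\sqrt{m\log m}\le C\sqrt{m\log m}.$$

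Every round has load at most $CH$. Use this for the first round of a block and for rounds with corrections. For the others use Lemmas 3 and 4(i). Each block has expected load at most $CUH$, so the phase has expected load at most $CUm$.

### D. Removing the Prior

Consider the game in which the planner's loss is
$$\frac{\max_{0\le j\le m}\sum_{k<j}(c_k-g(\theta,P))}{\sqrt{m\log m}}+\frac{\sum_{k<m}\Xi_k}{Um}.$$
Both terms are nonnegative. The planner has finitely many pure strategies, because its observations and choices are finite.

We have shown that every finitely supported prior admits a strategy with expected loss at most $C$. By von Neumann's minimax theorem, every finite set of instances admits a mixed strategy with expected loss at most $C$ on each member. For each instance, the mixed strategies meeting this bound form a closed subset of a compact simplex. These sets have the finite intersection property, so one strategy belongs to all of them. It satisfies (6). ∎

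## Appendix D: Proof of Proposition 1

(a) Nonnegativity was shown in Appendix B. Repeat the last subsection of that appendix with Lemma 2(a) in place of (14), and let $T\to\infty$. This gives $\Gamma(V^+)\le C/V$. Since $V^+-V\le C$ and $\Gamma\le1+\beta$, the claim follows.

(b), (c) Let $\Phi(b')$ be the optimal static latency at budget $b'$. It is convex and nonincreasing. By Alexandrov's theorem, a convex function has a second-order expansion at almost every interior point. For almost every $b$, there are thus $\lambda\ge0$ and $\alpha\ge0$ such that, for all small $u$,
$$\Phi(b+u)\le\Phi(b)-\lambda\cdot u+\alpha\|u\|^2.$$
If $P$ has finite support, $\Phi$ is polyhedral, and we may take $\alpha=0$ for almost every $b$.

Fix a small $\delta>0$ and a large $V$. Keep a counter with $x_n(0)=V/2$. Set $u_n(t)=\delta$ if $x_n(t)<V/2$, and $u_n(t)=-\delta$ otherwise. Use the optimal static rule for $b+u(t)$, and update
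$$x(t+1)=[x(t)+z(t)+u(t)-\mathbb E_tz(t)]^+.$$
Since $\mathbb E_tz(t)\le u(t)$, we have $x(t)\ge q(t)$.

The distance $D=|x_n-V/2|$ has increments at most $3$, and drift at most $-\delta$ when $D\ge3$. In that region $e^{\delta D/18}$ contracts in conditional mean by the factor $1-\delta^2/36$. Hence $\mathbb Ee^{\delta D/18}\le51/\delta^2$ at all times, and
$$\Pr\{x_n(t)\notin[3,V-3]\}\le p_V:=51\delta^{-2}e^{-\delta(V/2-3)/18}.$$

The outage ratio is at most $dp_V$. Reflection adds at most $3p_V$ per slot to each coordinate in expectation, so the long-run average of $\mathbb Eu_n(t)$ is at least $-3p_V$. Consequently,
$$\Gamma(V)\le\alpha d\delta^2+(3\|\lambda\|_1+\beta d)p_V.$$
Take $\delta=144\log V/V$ for (b), and a fixed $\delta$ for (c). ∎
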